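# Certification of rare failures via McDiarmid annealing

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider how many experiments are needed to certify that a function of independent inputs fails with probability less than $p$. The prior information is a rectangular partition of the input space, together with upper bounds on the local McDiarmid subdiameters. Experiments are exact evaluations at adaptively chosen points. Monte Carlo testing needs of the order of $1/p$ of them. We show that, if the true failure probability is at most $p/2$, then $K+H/p$ experiments suffice in expectation, up to a dimension-free factor $p^{-o(1)}$. Here $K$ is the number of boxes and $H$ is the partitioned McDiarmid bound. The factor is a power of $\log(1/p)$ when no single input dominates.

The method is a branching annealing scheme. We bound its variance with no hypothesis on mixing or on the shape of the failure region (Theorem 4.1), and deduce finite-sample confidence bounds (Corollary 4.3). In a high-dimensional model with equal subdiameter bounds, we prove that its cost is optimal up to logarithmic factors, both in the worst case and for each member of a family of additive responses, and that designs fixed in advance can require of the order of $1/p$ experiments (Theorem 5.1).

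## 1. INTRODUCTION

In [1], Sullivan, Topcu, McKerns and Owhadi sharpened the concentration-of-measure approach to certification [2] by applying McDiarmid's inequality [3] separately on each box of a rectangular partition $\mathscr A$. If $D_A$ bounds the McDiarmid diameter of the response $f$ on the box $A$, then

$$
\mu[f\le\theta]\le H:=\sum_{A\in\mathscr A}\mu(A)\exp\left(-\frac{2(\mathbb E[f|A]-\theta)_+^2}{D_A^2}\right). \tag{1}
$$

When $H$ lies below the tolerance $p$, it is enough to estimate the local means. When $H$ exceeds $p$, even slightly, (1) certifies nothing. One must then obtain a finer partition, with new diameter bounds, or fall back on Monte Carlo testing at a cost of order $1/p$. This leaves a basic question open: given the information used in (1), how many experiments does certification require?

We show that the savings offered by sampling and by concentration multiply. Up to the factor stated in Corollary 4.3, an expected number

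$$
\#\mathscr A+\frac Hp \tag{2}
$$

of experiments certifies any response whose failure probability is at most $p/2$. Thus a McDiarmid bound that misses the tolerance by a factor $R$ can be repaired with roughly $R$ experiments, in addition to those spent on visiting the boxes. The procedure is told neither $H$ nor the local means. Its cost is governed by a functional of the response, defined in Section 3, that can be much smaller than (2). Section 5 shows that (2) cannot be improved in the worst case, and that independent sampling within boxes, as in [1, Section 5], cannot attain it.

Earlier rigorous methods address related questions. Optimal uncertainty quantification finds the best bound implied by given constraints [4] or by given observations [5]. Recursive subdivision gives deterministic bounds for Lipschitz responses, at a rate that deteriorates with the dimension [6]. The large margins that McDiarmid's inequality demands on its own are discussed in [7]. Algorithmic forms of concentration, which move a random point into a prescribed set, are developed in [8].

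In reliability practice, small probabilities are often estimated by subset simulation and related particle methods [9, 10]. Our algorithm belongs to this family. It combines branching [11] with Metropolis moves at a varying temperature, as in population annealing and sequential Monte Carlo [12, 13]. The finite-sample efficiency guarantees known to us for such samplers assume that the moves mix, either globally or within each mode [14–16]. These hypotheses can rarely be checked for a black-box response, and a certificate must allow for failure modes that nobody has found.

The closest analysis is that of Eberle and Marinelli [14], who bound the variance by controlling the evolution of the norms of a Feynman–Kac propagator. We use that strategy, together with Herbst's argument [17] and a perturbation of an entropy inequality in the manner of Aida and Shigekawa [18]. The new ingredient is to normalize the population by the Laplace-transform bound behind McDiarmid's inequality. With this normalization, the subdiameter bounds alone control the variance, even if the particles almost never pass between modes.

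## 2. NOTATION AND BACKGROUND

Let $(\mathscr X,\mu)$ be a product of $n$ standard Borel probability spaces. A *box* is a product of measurable sets. Let $\mathscr A$ be a finite partition of $\mathscr X$ into boxes of positive measure. The *subdiameter* $\mathscr D_j[f|A]$ is the supremum of $|f(x)-f(x')|$ over $x,x'\in A$ that differ only in coordinate $j$, and $\mathscr D[f|A]^2:=\sum_j\mathscr D_j[f|A]^2$.

For each box we are given numbers $D_{A,j}\ge0$, not all zero. A measurable response $f:\mathscr X\to\mathbb R$ is *admissible* if $\mathscr D_j[f|A]\le D_{A,j}$ for all $A$ and $j$. Put

$$
D_A:=\Big(\sum_jD_{A,j}^2\Big)^{1/2},\qquad \delta:=\max_{A,j}\frac{D_{A,j}}{D_A}\le1 .
$$

Fix a threshold $\theta$ and a tolerance $0<p\le1/e$, and write

$$
P:=\mu[f\le\theta],\qquad L:=\log\frac1p\ge1,\qquad K_p:=\sum_{A\in\mathscr A}\min\Big\{1,\frac{\mu(A)}p\Big\}\le\#\mathscr A .
$$

An *experiment* is one exact evaluation of $f$. The masses $\mu(A)$ are known, and each $\mu(\cdot|A)$ can be sampled. Only experiments are counted; in particular, the work of establishing the bounds $D_{A,j}$ is not. The letter $C$ denotes absolute constants.

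A *procedure* performs experiments, possibly at random and in the light of earlier outcomes, and then either certifies or declines. It is *sound* if it certifies with probability at most $1/3$ on every admissible response with $P\ge p$. It *accepts* $f$ if it certifies $f$ with probability at least $2/3$.

Write $\mathrm{KL}$ for relative entropy, $\gamma(g):=\int g\,d\gamma$, and $\mathrm{Ent}_\gamma(g):=\gamma(g\log g)-\gamma(g)\log\gamma(g)$. We use the following standard results.

**Theorem 2.1** ([3]; [17, Chapters 4 and 6]). *Let $\nu$ be a product probability measure, and let $y$ be a measurable function whose squared subdiameters sum to at most $v$.*

(i) *For $t>0$, $\nu[y\le\nu(y)-t]\le\exp(-2t^2/v)$.*

(ii) *The probability measure $\nu_t$ proportional to $e^{ty}\nu$ satisfies $\mathrm{KL}(\nu_t\|\nu)\le t^2v/8$.*

(iii) *Divide the coordinates into disjoint groups $G$. For a probability measure $\sigma\ll\nu$, let $\sigma_G$ be the conditional law of the coordinates in $G$ given the others, and let $\nu_G$ be the corresponding factor of $\nu$. Then*
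$$\mathrm{KL}(\sigma\|\nu)\le\sum_G\int\mathrm{KL}(\sigma_G\|\nu_G)\,d\sigma .$$

(iv) *For any probability measures $\sigma,\gamma$ and bounded measurable $g$, $\sigma(g)\le\mathrm{KL}(\sigma\|\gamma)+\log\gamma(e^g)$.*

## 3. THE COST OF A CERTIFICATE

For $A\in\mathscr A$ and $x\in A$, define

$$
z_A:=\sqrt{\tfrac12\log_+\frac{\mu(A)}p},\qquad r_A(x):=\frac{(f(x)-\theta)_+}{D_A},\qquad y_A(x):=(z_A-r_A(x))_+ .
$$

Thus $z_A$ is the normalized mean margin that would bring the contribution of $A$ to (1) down to $p$. The *shortfall* $y_A(x)$ is the amount by which the margin at $x$ misses that value. The *cost functional* is

$$
\mathscr N_p[f]:=\sum_{A\in\mathscr A}\min\Big\{1,\frac{\mu(A)}p\Big\}\;\mathbb E\big[e^{2y_A^2}\,\big|\,A\big]. \tag{3}
$$

**Proposition 3.1** (comparison with the McDiarmid bound). *For every admissible $f$,*

$$
K_p\le\mathscr N_p[f]\le\min\Big\{\frac1p,\;2L\Big(K_p+\frac Hp\Big)\Big\}. \tag{4}
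$$

All proofs are given in the Appendix.

**Example 3.2.** Take a single box, with $H=p^{1/2}$. The normalized mean margin is then $\rho=z/\sqrt2$, where $2z^2=L$. By (4), $\mathscr N_p[f]\le2Lp^{-1/2}$.

Suppose also that, unknown to the experimenter, the true diameter of $f$ is at most $s$ times the given bound, where $s<1$. Lemma A.1 gives

$$
\mathscr N_p[f]\le2L\exp\left(\frac{2(z-\rho)^2}{1-s^2}\right).
$$

This is at most $2Lp^{-0.115}$ when $s=1/2$. The cost functional therefore benefits from good behaviour of the response that was not established beforehand.

## 4. AN ANNEALING ALGORITHM

Put

$$
c:=\exp\big(1+\delta\sqrt{8L}\big),\qquad \Gamma(\lambda):=\frac{21cL^2}{\max\{\lambda,L^{-1/2}\}} .
$$

**McDiarmid annealing algorithm.** Treat the boxes independently.

1. If $\mu(A)\le p$, then with probability $\mu(A)/p$ perform one experiment, at a point drawn from $\mu(\cdot|A)$. Put $Z_A:=1$ if a failure is observed, and $Z_A:=0$ otherwise.

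2. If $\mu(A)>p$, write $z=z_A$ and $y=y_A$, and proceed as follows.

   (a) Give a set $G$ of coordinates the weight $v_G:=\sum_{j\in G}D_{A,j}^2/D_A^2$. Starting from singletons, merge two groups whenever their combined weight is at most $1/(80L^2)$.

   (b) Draw one particle from $\mu(\cdot|A)$ and evaluate $f$ there.

   (c) Let a time parameter $\lambda$ run from $0$ to $4z$, and put $b_\lambda(x):=y(x)-\lambda/4$. Independently of the others, a particle at $x$

   - splits into two particles at $x$, at rate $(b_\lambda(x))_+$;
   - dies at rate $(-b_\lambda(x))_+$;
   - for each group $G$, at rate $\Gamma(\lambda)$, forms $x'$ by redrawing the coordinates in $G$ from $\mu(\cdot|A)$, evaluates $f(x')$, and moves to $x'$ with probability $\min\{1,e^{\lambda(y(x')-y(x))}\}$.

   (d) Let $Z_A$ be the number of particles in $[f\le\theta]$ at time $4z$.

3. Return $\widehat P:=p\sum_AZ_A$.

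Two features of the algorithm will be used repeatedly. First, when merging stops, at most one group has weight at most $1/(160L^2)$. There are therefore at most $161L^2$ groups, whatever the value of $n$. Each is a singleton or has weight at most $1/(80L^2)$.

Second, the size of the population is not held fixed. Its mean distribution at time $\lambda$ is the unnormalized measure

$$
\pi_\lambda:=\exp\Big(\lambda y-\frac{\lambda^2}8\Big)\,\mu(\cdot|A). \tag{5}
$$

Since $\lambda y-\lambda^2/8\le2y^2$, the mean population never exceeds the term of (3) that belongs to $A$.

**Theorem 4.1** (variance without mixing). *For every admissible $f$,*

$$
\mathbb E\widehat P=P,\qquad \operatorname{Var}\widehat P\le42L\,(P+p)^2 , \tag{6}
$$

*and the expected number of experiments is at most $CL^5e^{\delta\sqrt{8L}}\,\mathscr N_p[f]$.*

The theorem rests on the following inequality. Fix a box with $\mu(A)>p$. Let $\mathscr L_\lambda$ be the generator of the Metropolis moves in step 2(c), run at rate one for each group. It is symmetric in $L^2(\pi_\lambda)$. Its Dirichlet form is $\mathscr E_\lambda(h):=-\pi_\lambda(h\mathscr L_\lambda h)$.

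**Proposition 4.2.** *Let $f$ be admissible and $0\le\lambda\le4z$. Let $h:A\to[0,1/p]$ be measurable, and put $m:=\pi_\lambda(h)$ and $V:=\pi_\lambda(h^2)$. If $V\ge p$, then*

$$
\lambda\,\pi_\lambda(b_\lambda h^2)\le42cL^2\,\mathscr E_\lambda(h)+V\Big(2-\log\frac V{m^2}\Big). \tag{7}
$$

To interpret (7), let $h$ be the indicator of a set whose mean population lies between $p$ and $e^{-2}$. The last term is then non-positive. Branching can therefore increase the population of this set only if the moves also exchange particles across its boundary. An isolated mode cannot acquire its weight through the growth of a population that was almost never present. Nothing is required of sets whose mean population is already of order one, which is why mixing is not needed.

**Corollary 4.3** (confidence bounds and certification). *Let $0<\eta\le1/8$ and $0<\varepsilon\le1/3$. Independent runs of the algorithm yield a statistic $U$ such that, for every admissible $f$, with probability at least $1-\varepsilon$,*

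$$
P\le U\le P+\frac{2\eta}{1-\eta}(P+p). \tag{8}
$$

*The expected number of experiments is at most*

$$
C\eta^{-2}\log(1/\varepsilon)\;L^6e^{\delta\sqrt{8L}}\;\mathscr N_p[f]. \tag{9}
$$

*In particular, certifying when $U<p$ is sound and accepts every admissible $f$ with $P\le p/2$. For $\eta=1/8$ and $\varepsilon=1/3$, its expected cost is at most*

$$
CL^7e^{\delta\sqrt{8L}}\Big(K_p+\frac Hp\Big). \tag{10}
$$

The confidence level in (8) does not deteriorate with the number of boxes, and it needs no convexity assumption of the kind made in [1, Proposition 5.3]. The factor $e^{\delta\sqrt{8L}}$ is always $p^{-o(1)}$ as $p\to0$, and it is bounded when $\delta\le L^{-1/2}$.

## 5. LOWER BOUNDS

Fix $p$, positive masses $q_1,\dots,q_K$ summing to one, diameters $D_k>0$ and margins $\rho_k\ge0$. Consider the following model.

The input space is $\{1,\dots,K\}\times[0,1)^n$. The first input takes the value $k$ with probability $q_k$, and the other $n$ inputs are uniform. The boxes are $A_k:=\{k\}\times[0,1)^n$. On $A_k$, each uniform input has the subdiameter bound $D_k/\sqrt n$, and the first input has the bound $0$. Thus $\delta=n^{-1/2}$.

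Put $\xi_j(x):=1$ if $x_j\ge1/2$ and $\xi_j(x):=-1$ otherwise, and let

$$
S(x):=\frac1{2\sqrt n}\sum_{j=1}^n\xi_j(x),\qquad H_*:=\sum_kq_ke^{-2\rho_k^2}.
$$

Let $\mathscr F$ be the class of admissible responses that never fail and satisfy $\mathbb E[f|A_k]\ge\theta+\rho_kD_k$ for all $k$. Every member of $\mathscr F$ has $H\le H_*$. Write $\overline\Phi$ for the standard normal tail function.

**Theorem 5.1** (optimality). *In this model, the following statements hold for all sufficiently large $n$, depending on the fixed parameters.*

(a) *There is an $f\in\mathscr F$ on which every sound procedure that accepts $f$ performs, in expectation, at least*
$$\frac1{54\sqrt L}\Big(K_p+\frac{H_*}p\Big)$$
*experiments.*

(b) *Fix $s_k\in[0,1)$ and let $f:=\theta+D_k(\rho_k+s_kS)$ on $A_k$. Every sound procedure that accepts this $f$ performs on it, in expectation, at least $\mathscr N_p[f]/(74L^{3/2})$ experiments.*

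(c) *Let $K=1$ and $\overline\Phi(2\rho_1)>p$. Suppose that a sound procedure accepts every member of $\mathscr F$ and chooses all its points, possibly at random, before seeing any outcome. Then its expected number of experiments is at least $1/(3p)$.*

Part (a) and (10) determine the worst-case cost in this model up to a power of $L$. In part (b), the competing procedure may be designed for the particular response. When that response has $P\le p/2$, (9) shows that such knowledge saves at most a power of $L$.

Part (c) shows that adaptivity is essential. For small $p$, choose $\rho_1$ so that $H_*=8\sqrt L\,p$. Then $\overline\Phi(2\rho_1)>p$ by (A9) below. The adaptive method needs only a power of $\log(1/p)$ experiments, whereas any design fixed in advance needs of the order of $1/p$.

**Remark 5.2.** The factor $e^{\delta\sqrt{8L}}$ cannot be dropped from (9). Take one uniform input, one box, the subdiameter bound $1$, and $f\equiv\theta+1$. For $L\ge2$,
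$$\mathscr N_p[f]=p^{-1}e^{2-\sqrt{8L}}.$$
Lowering $f$ to $\theta$ on any interval of length $p$ preserves admissibility. By Lemma A.2, a sound procedure that accepts $f$ needs at least $\lfloor1/p\rfloor/3$ experiments in expectation.

## 6. OUTLOOK

### 6.1. Choice of partition

The problem of minimizing (1) over partitions of a given cardinality is posed in [1, Section 6.3]. When experiments are the scarce resource, (10) and Theorem 5.1(a) suggest minimizing $K_p+H/p$ instead. By this measure, an additional box of mass at least $p$ is worthwhile when it lowers $H$ by more than about $p$.

The partition may also be chosen from earlier data. Provided that its subdiameter bounds are valid and the algorithm uses fresh randomness, Corollary 4.3 applies conditionally on those data.

### 6.2. Remaining gaps

We do not claim that $\mathscr N_p[f]$ is the optimal cost for every individual response. Theorem 5.1(b) establishes this, up to logarithmic factors, for one family.

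The constants and powers of $L$ in Section 4 were chosen to keep the proof short, and they are too large for direct use at moderate tolerances. Determining the smallest safe rate $\Gamma$ is therefore of practical interest. Dependent inputs and noisy experiments are not covered.

## 7. CONCLUSIONS

The partitioned McDiarmid bound is useful even when it is too large to certify a system. Its ratio to the tolerance bounds the number of further experiments required, up to the number of boxes and a dimension-free factor $p^{-o(1)}$. In the model of Section 5, this bound is optimal up to logarithmic factors. It is attained by a particle method whose validity follows from the same subdiameter information as the original inequality.

## APPENDIX A: PROOFS

We will use the elementary inequality

$$
(a-u)_+^2-(a'-u)_+^2=\int_{a'}^a2(t-u)_+\,dt\le a^2-a'^2\qquad(a\ge a'\ge0,\ u\ge0). \tag{A1}
$$

**Lemma A.1.** *Let $\mathscr D[f|A]\le sD_A$ with $0\le s\le1$. Put $\rho:=(\mathbb E[f|A]-\theta)_+/D_A$, and let $0\le\tau\le\sqrt{L/2}$. Then*
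$$\mathbb E\big[e^{2(\tau-r_A)_+^2}\,\big|\,A\big]\le2L\exp\big(2(\tau^2-\rho^2)_+\big).$$
*If $s<1$, the same expectation is also at most $2L\exp\big(2(\tau-\rho)_+^2/(1-s^2)\big)$.*

*Proof.* The case $s=0$ follows by letting $s\downarrow0$, so assume that $s>0$. The expectation equals

$$
1+\int_0^\tau4(\tau-u)\,e^{2(\tau-u)^2}\,\mu[r_A\le u\,|\,A]\,du .
$$

Put $t:=(\rho-u)_+/s$. Theorem 2.1(i) gives $\mu[r_A\le u|A]\le e^{-2t^2}$. Since $s\le1$, (A1) gives
$$(\tau-u)^2-t^2\le(\tau^2-\rho^2)_+.$$
If $s<1$, then $0\le\tau-u\le(\tau-\rho)_++st$, and the Cauchy–Schwarz inequality gives
$$(\tau-u)^2-t^2\le\frac{(\tau-\rho)_+^2}{1-s^2}.$$
Both claims follow because $\int_0^\tau4(\tau-u)\,du=2\tau^2\le L$ and $L\ge1$. □

### Proof of Proposition 3.1

The inequalities $0\le y_A\le z_A$ give $K_p\le\mathscr N_p[f]\le1/p$. A box with $\mu(A)\le p$ contributes the same amount to $\mathscr N_p[f]$ as to $K_p$. For any other box, Lemma A.1 with $s=1$ and $\tau=z_A$ bounds its contribution by $2L\big(1+\mu(A)e^{-2\rho^2}/p\big)$. Summing over the boxes proves (4). □

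### Proof of Proposition 4.2

Put $\nu:=\mu(\cdot|A)$, which is a product measure, and abbreviate $\pi_\lambda$ to $\pi$. The function $y$ takes values in $[0,z]$, and its $j$th subdiameter is at most $D_{A,j}/D_A$. Also

$$
\sum_Gv_G=1,\qquad \frac{\lambda^2}8\le2z^2\le L,\qquad \pi(A)\le e^{2z^2}\le\frac1p . \tag{A2}
$$

Fix a group $G$ and the coordinates outside it. On the resulting fibre, let

$$
w:=\frac{e^{\lambda y}}{\nu_G(e^{\lambda y})},\qquad \gamma:=w\,\nu_G .
$$

Thus $\gamma$ is the conditional probability measure of $\pi$ on the fibre. Define

$$
e_G:=\frac12\iint(h(x)-h(x'))^2\min\{w(x),w(x')\}\,d\nu_G(x)\,d\nu_G(x').
$$

This is a function of the coordinates outside $G$. The Metropolis acceptance rule gives $\mathscr E_\lambda(h)=\sum_G\pi(e_G)$.

*Step 1: moments on a fibre.* Let $\Lambda(t):=\log\nu_G(e^{ty})$. Theorem 2.1(ii) states that $t\Lambda'(t)-\Lambda(t)\le t^2v_G/8$. Hence $\Lambda(t)/t-tv_G/8$ is non-increasing for $t>0$. For every $\kappa>0$, it follows that

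$$
\log\gamma(w^\kappa)=\Lambda((1+\kappa)\lambda)-(1+\kappa)\Lambda(\lambda)\le\frac{\kappa(1+\kappa)\lambda^2v_G}8 . \tag{A3}
$$

This also holds trivially when $\lambda=0$.

If $G$ is a singleton, then $w\le e^{\lambda\delta}\le c$. Otherwise $v_G\le1/(80L^2)$. In that case take $\kappa=39L$, so that $1+\kappa\le40L$ and the right-hand side of (A3) is at most $\kappa/2$. Since $c\ge e$, Markov's inequality gives $\gamma[w>c]\le e^{-\kappa/2}$. In both cases,
$$\gamma[w>c]\le p^{19}.$$

Now write
$$\operatorname{Var}_\gamma h=\frac12\iint(h(x)-h(x'))^2\,w(x)w(x')\,d\nu_G(x)\,d\nu_G(x').$$
Where both weights are at most $c$, their product is at most $c$ times their minimum. The remaining pairs have $\gamma\otimes\gamma$-measure at most $2p^{19}$, and $(h(x)-h(x'))^2\le p^{-2}$. Therefore

$$
\operatorname{Var}_\gamma h\le c\,e_G+p^{17}. \tag{A4}
$$

*Step 2: entropy on a fibre.* For $t\ge0$,

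$$
t^2\log t^2-t^2+1\le(3+2\log_+t)(t-1)^2 .
$$

Indeed, for $t\le1$, the bound $\log t\le t-1$ shows that the left-hand side is at most $(2t+1)(t-1)^2$. For $t\ge1$, subtract $2(t-1)^2\log t$ from the left-hand side. What remains is $2(2t-1)\log t-t^2+1$, which is at most $3(t-1)^2$ by the same bound.

For every $a>0$,
$$\mathrm{Ent}_\gamma(h^2)\le\gamma\big(h^2\log(h^2/a^2)-h^2+a^2\big).$$
Choose $a:=\gamma(h)+p^8$, so that $h/a\le p^{-9}$. The preceding inequality with $t=h/a$, followed by (A4), gives

$$
\mathrm{Ent}_\gamma(h^2)\le(3+18L)\big(\operatorname{Var}_\gamma h+p^{16}\big)\le21L\big(c\,e_G+2p^{16}\big). \tag{A5}
$$

*Step 3: summation over groups.* Let $\sigma:=h^2\pi/V$, a probability measure. Apply Theorem 2.1(iv) to $\kappa\log w$, with $\kappa=1/L$, and use (A3). This gives

$$
\mathrm{KL}(\sigma_G\|\nu_G)=\mathrm{KL}(\sigma_G\|\gamma)+\sigma_G(\log w)\le(1+L)\,\mathrm{KL}(\sigma_G\|\gamma)+\Big(1+\frac1L\Big)\frac{\lambda^2v_G}8 .
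$$

Moreover,
$$\int\mathrm{KL}(\sigma_G\|\gamma)\,d\sigma=\frac1V\,\pi\big(\mathrm{Ent}_\gamma(h^2)\big).$$
There are at most $161L^2$ groups. Theorem 2.1(iii), (A2) and (A5) therefore imply that

$$
\mathrm{KL}(\sigma\|\nu)\le\frac{\lambda^2}8+1+\frac{42L^2}V\Big(c\,\mathscr E_\lambda(h)+322L^2p^{15}\Big).
$$

Since $V\ge p$ and $42\cdot322\,L^4e^{-14L}<1$ for $L\ge1$, we obtain

$$
\mathrm{KL}(\sigma\|\nu)\le\frac{\lambda^2}8+2+\frac{42cL^2}V\,\mathscr E_\lambda(h). \tag{A6}
$$

*Step 4: cancellation of the quadratic term.* By (5), $\log(d\pi/d\nu)=\lambda b_\lambda+\lambda^2/8$. Hence

$$
\mathrm{KL}(\sigma\|\nu)=\sigma\Big(\log\frac{h^2}V\Big)+\lambda\,\sigma(b_\lambda)+\frac{\lambda^2}8 .
$$

We have $\sigma(1/h)=m/V$, so Jensen's inequality gives $\sigma(\log h)\ge\log(V/m)$. The first term on the right is thus at least $\log(V/m^2)$. Comparing with (A6) and multiplying by $V$ proves (7). □

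### Proof of Theorem 4.1

Put $m_A:=\mu(A\cap[f\le\theta])/p$. If $\mu(A)\le p$, then $Z_A$ is a Bernoulli variable of mean $m_A$, and the expected cost is $\mu(A)/p$. Now fix a box with $\mu(A)>p$, and write $m=m_A$.

*Moments.* Start the process with one particle at $x$ at time $\lambda$, and let $Z$ be the number of its descendants in the failure region at time $4z$. Put
$$h_\lambda(x):=\mathbb EZ,\qquad k_\lambda(x):=\mathbb E[Z(Z-1)].$$
All rates are bounded and continuous in $\lambda$. These moments are therefore bounded, and conditioning on the first event gives the backward equations

$$
\begin{aligned}
-\partial_\lambda h_\lambda&=\Gamma\mathscr L_\lambda h_\lambda+b_\lambda h_\lambda, & h_{4z}&=\mathbf 1_{[f\le\theta]},\\
-\partial_\lambda k_\lambda&=\Gamma\mathscr L_\lambda k_\lambda+b_\lambda k_\lambda+2(b_\lambda)_+h_\lambda^2, & k_{4z}&=0 .
\end{aligned}
$$

Since $b_\lambda\le z-\lambda/4$ and $\int_0^{4z}(z-\lambda/4)\,d\lambda=2z^2\le L$, we have $0\le h_\lambda\le1/p$.

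Next, $\partial_\lambda\pi_\lambda=b_\lambda\pi_\lambda$, and $\pi_\lambda(\mathscr L_\lambda g)=0$ for every bounded measurable $g$. It follows that $\pi_\lambda(h_\lambda)$ is constant. On the failure region $y=z$, so the density of $\pi_{4z}$ there is $e^{2z^2}=\mu(A)/p$. Consequently,

$$
\mathbb EZ_A=\pi_0(h_0)=\pi_\lambda(h_\lambda)=m .
$$

This proves that $\widehat P$ is unbiased. The same argument, with any terminal time and terminal function, shows that $\pi_\lambda$ is the mean distribution of the population.

Put $V(\lambda):=\pi_\lambda(h_\lambda^2)$. Differentiating $\pi_\lambda(k_\lambda)$ in the same way gives

$$
\mathbb EZ_A^2=m+2\int_0^{4z}\pi_\lambda\big((b_\lambda)_+h_\lambda^2\big)\,d\lambda\le m+2L\sup_\lambda V(\lambda). \tag{A7}
$$

*Control of $V$.* We have $V(4z)=m$ and

$$
V'(\lambda)=2\Gamma(\lambda)\,\mathscr E_\lambda(h_\lambda)-\pi_\lambda(b_\lambda h_\lambda^2).
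$$

Suppose that $\lambda\ge L^{-1/2}$ and $V(\lambda)\ge\max\{p,e^2m^2\}$. Then $2\Gamma(\lambda)=42cL^2/\lambda$, and Proposition 4.2 gives $V'(\lambda)\ge0$.

If $V$ exceeded $\max\{m,p,e^2m^2\}$ at some $\lambda\ge L^{-1/2}$, it would therefore remain above that value until time $4z$. This contradicts $V(4z)=m$.

For $\lambda\le L^{-1/2}$, use $V'\ge-zV$. This loses at most a factor $e^{z/\sqrt L}\le e$. Thus $\sup V\le e^3(m+m^2+p)$, and (A7) yields

$$
\mathbb EZ_A^2\le42L\,(m_A+m_A^2+p). \tag{A8}
$$

There are at most $1/p$ boxes with $\mu(A)>p$, the variables $Z_A$ are independent, and $\sum_Am_A=P/p$. Therefore

$$
\operatorname{Var}\widehat P\le42L\,p^2\Big(\frac Pp+\frac{P^2}{p^2}+1\Big)\le42L(P+p)^2 .
$$

*Cost.* Apart from the initial evaluation, experiments occur only at proposed moves. The expected number of experiments in a box with $\mu(A)>p$ is thus at most

$$
1+161L^2\int_0^{4z}\Gamma(\lambda)\,\pi_\lambda(A)\,d\lambda .
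$$

Here $\pi_\lambda(A)\le\mathbb E[e^{2y^2}|A]$, and
$$\int_0^{4z}\Gamma(\lambda)\,d\lambda\le21cL^2\big(1+\log(\sqrt8L)\big)\le63cL^3.$$
Summing over the boxes completes the proof. □

### Proof of Corollary 4.3

Average $\lceil336L/\eta^2\rceil$ independent copies of $\widehat P$. By (6) and Chebyshev's inequality, the average is within $\eta(P+p)$ of $P$ with probability at least $7/8$.

Let $\widetilde P$ be a median of $J:=\lceil4\log(1/\varepsilon)\rceil$ independent such averages. By Hoeffding's inequality, $|\widetilde P-P|\le\eta(P+p)$ except with probability $e^{-9J/32}\le\varepsilon$. The statistic
$$U:=\frac{\widetilde P+\eta p}{1-\eta}$$
then satisfies (8), and (9) follows from Theorem 4.1.

On the event (8), $P\ge p$ implies $U\ge p$, while $P\le p/2$ implies $U\le13p/14$. Finally, (10) follows from (4). □

### Proof of Theorem 5.1

We use the standard coupling argument for randomized query algorithms.

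**Lemma A.2.** *Suppose that a sound procedure accepts $f$, and that $g$ is admissible with $\mu[g\le\theta]\ge p$. When run on $f$, the procedure evaluates a point of $[g\ne f]$ with probability at least $1/3$.*

*Proof.* Use the same internal randomness for the runs on $f$ and on $g$. They coincide unless such a point is evaluated. Their certification probabilities differ by at least $1/3$. □

Let $N$ denote the expected number of experiments on $f$. Form disjoint collections of boxes as follows. Each box of mass at least $p$ forms its own collection. Group the other boxes greedily into collections with mass in $[p,2p)$, leaving over a mass less than $p$. The number $J$ of collections satisfies $J\ge1$ and $K_p\le2J+1\le3J$.

Replacing $f$ by $\theta$ on any one collection preserves admissibility. Lemma A.2 therefore gives $N\ge J/3$. Thus every accepted admissible response satisfies
$$N\ge\frac13,\qquad N\ge\frac{K_p}9 .$$

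We also need the Gaussian estimates $e^{-t^2/2}/(\sqrt{2\pi}(1+t))\le\overline\Phi(t)\le e^{-t^2/2}$ for $t\ge0$. They imply that

$$
\overline\Phi(2\rho)>\frac{e^{-2\rho^2}}{7\sqrt L}\qquad\text{for }0\le\rho\le\sqrt{L/2}. \tag{A9}
$$

*Part (a).* Let $M(x)$ be the number of indices $j$ with $\xi_j(x)=1$, and put $a_k:=\lfloor n/2-\rho_k\sqrt n\rfloor$. On $A_k$, define

$$
f:=\theta+\frac{D_k}{\sqrt n}\max\Big\{\frac12,\;M-a_k\Big\}.
$$

Then $f\in\mathscr F$. Let $B:=\bigcup_k\big(A_k\cap[M\le a_k]\big)$.

Lowering $f$ to $\theta$ on any measurable subset of $B$ preserves admissibility. Indeed, if two points of $A_k$ differ in one coordinate and one of them lies in $B$, then both modified values lie in $[\theta,\theta+D_k/\sqrt n]$.

Since $\mu$ is non-atomic, $B$ contains $\lfloor\mu(B)/p\rfloor$ disjoint sets of measure $p$. Lemma A.2 and $N\ge1/3$ give
$$N\ge\frac13\max\Big\{1,\Big\lfloor\frac{\mu(B)}p\Big\rfloor\Big\}\ge\frac{\mu(B)}{6p}.$$

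By the central limit theorem, $\mu(B)\to\sum_kq_k\overline\Phi(2\rho_k)$ as $n\to\infty$. The indices with $\rho_k>\sqrt{L/2}$ contribute at most $p$ to $H_*$. By (A9), $H_*\le p+7\sqrt L\,\mu(B)$ for all large $n$. Hence

$$
K_p+\frac{H_*}p\le9N+3N+42\sqrt L\,N\le54\sqrt L\,N .
$$

*Part (b).* Fix $k$ with $q_k\ge2p$. Write $\rho=\rho_k$, $s=s_k$ and $z=z_{A_k}$, and let $N_k$ be the expected number of experiments in $A_k$. Define $\tau\ge0$ by $\overline\Phi(2\tau)=p/q_k=e^{-2z^2}$. Then $\tau\le z$, and (A9) gives $e^{2(z^2-\tau^2)}\le7\sqrt L$. Put

$$
T:=\exp\left(\frac{2(\tau-\rho)_+^2}{1-s^2}\right).
$$

By (A1) and Lemma A.1,

$$
\mathbb E\big[e^{2y_{A_k}^2}\,\big|\,A_k\big]\le e^{2(z^2-\tau^2)}\,\mathbb E\big[e^{2(\tau-r_{A_k})_+^2}\,\big|\,A_k\big]\le14L^{3/2}T . \tag{A10}
$$

Choose $\tau'<\tau$. For $\omega\in\{-1,1\}^n$, put $S_\omega:=\sum_j\omega_j\xi_j/(2\sqrt n)$. Define $g_\omega:=f$ outside $A_k$, and
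$$g_\omega:=\min\{f,\;\theta+D_k(\tau'+S_\omega)\}\quad\text{on }A_k.$$
The minimum of two functions obeying the subdiameter bounds also obeys them, so $g_\omega$ is admissible. The law of $S_\omega$ does not depend on $\omega$. By the central limit theorem, every $g_\omega$ has failure probability at least $p$ once $n$ is large.

Now choose the $\omega_j$ independently, each with mean $s$. At a fixed $x\in A_k$, we have $g_\omega(x)\ne f(x)$ exactly when

$$
\frac1{2\sqrt n}\sum_j(\omega_j-s)\xi_j(x)<\rho-\tau' .
$$

The left-hand side has mean zero and variance $(1-s^2)/4$. By the Berry–Esseen theorem, the probability of this event is at most

$$
\exp\left(-\frac{2(\tau'-\rho)_+^2}{1-s^2}\right)+o(1),
$$

uniformly in $x$. The run on $f$ does not depend on $\omega$. Averaging Lemma A.2 over $\omega$ therefore shows that $N_k$ times this bound is at least $1/3$. Taking $\tau'$ close to $\tau$, and then $n$ large, gives $N_k\ge T/4$. These choices do not depend on the procedure.

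By (A10), the boxes with $q_k\ge2p$ contribute at most $56L^{3/2}N$ to $\mathscr N_p[f]$. The other boxes contribute at most $2K_p\le18N$. Thus $\mathscr N_p[f]\le74L^{3/2}N$.

*Part (c).* Take $f$ and $B$ from part (a). For large $n$, we have $\mu(B)\ge p$. Obtain $g$ by lowering $f$ to $\theta$ on a subset of $B$ of measure $p$.

Translate the arguments of both functions by the same $u\in[0,1)^n$, modulo one. Translations preserve the measure and the subdiameters. Thus the translated $f$ lies in $\mathscr F$, and the translated $g$ is admissible with failure probability $p$.

For every $u$, Lemma A.2 requires the design to meet the set on which the two translates differ with probability at least $1/3$. The law of the design does not depend on $u$. For uniform $u$, each fixed point lies in that set with probability $p$. Averaging over $u$ gives $Np\ge1/3$. □
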